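\documentclass[10pt,twocolumn,a4paper]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm,columnsep=0.75cm]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Hlt}{\mathrm{Hlt}}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\CMB}{\mathrm{CMB}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\nbr}{\mathrm{nbr}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}

\title{\bf Halting vs Converging in Recurrent Graph Neural Networks:\\
A Proof without Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

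\begin{document}
\maketitle

\begin{abstract}
A recurrent graph neural network (RGNN) applies one message-passing layer
over and over, and needs a rule for when to stop. A converging RGNN stops
when no feature vector changes; a halting RGNN stops when all vertices pass a
halting test in the same iteration. \citet{BV26} proved that, on undirected
graphs, the two models define the same graded-bisimulation-invariant
classifiers. Their proof gives each vertex a clock modulo three, which it
compares with those of its neighbours before taking a step. We give a much
shorter proof in which vertices keep no such clock and never test whether
their neighbours are ready. A vertex takes a step when it fails the halting
test or a neighbour has just taken one, and then rests for two iterations.
Correctness follows from a single inequality between the step counts of
adjacent vertices. The proof is self-contained and also gives the refinements
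for ReLU networks with sum aggregation, under slightly weaker hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) attaches a feature vector to each vertex of a
graph and updates it, layer by layer, from the vectors of the adjacent
vertices. The expressiveness of an architecture is measured by the vertex
classifiers it can define. With a fixed number of layers, it is closely tied
to graded modal logic \citep{Barcelo20}.

A recurrent GNN (RGNN) repeats one layer for a number of iterations that
depends on the input, so its definition must say when the answer is read. In
a \emph{converging} RGNN, a model that goes back to \citet{Scarselli09}, it is
read once the feature vectors no longer change. In a \emph{halting} RGNN
\citep{Bollen25}, it is read the first time all vertices satisfy a halting
classifier. \citet{BV26} proved that converging RGNNs and
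graded-bisimulation-invariant halting RGNNs have the same expressive power on
undirected graphs (Theorem~\ref{thm:main}).

The hard direction turns a halting RGNN into a converging one. Vertices must
be able to pause and resume, so they get out of step. The original proof, to
our knowledge the only one so far, controls this with ``traffic lights'':
clocks modulo three that tell a vertex whether it is behind and whether its
neighbours are offering the data it needs. Its analysis uses a four-part
coherence invariant and nine lemmas. Several of these serve to show that the
clocks are read correctly and that waiting for neighbours never blocks the
simulation.

In this paper, we remove both the clocks and the waiting. A vertex simply
rests for two iterations after every simulated step. Writing $n_j(v)$ for the
number of steps that $v$ has simulated by iteration $j$, we obtain
\[
  n_j(u)\le n_{j+1}(v)\quad\text{for all adjacent } u,v.
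\]
Used once in each direction of an edge, this inequality shows that a rested
vertex always sees exactly the data it needs. The firing and resting rule is
borrowed from excitable media \citep{GH78} and beeping networks \citep{VZ25}.
Our contribution is to show that it can replace the whole traffic-light
protocol.

Sections~\ref{sec:prelim} and~\ref{sec:rgnn} recall the definitions, and
Section~\ref{sec:main} gives the precise statements. The two simulations
occupy Sections~\ref{sec:c2h} and~\ref{sec:h2c}. Section~\ref{sec:related}
traces the ingredients to their sources, and Section~\ref{sec:discussion}
considers the cost and the limits of the method.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next are those of \citet{BV26}. We
write $\Bool=\{0,1\}$, and $\mset{\dots}$ for a finite multiset.

\paragraph{Graphs.}
An \emph{$X$-labelled graph} $G$ consists of a finite vertex set, a symmetric
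edge relation, and a label $G(v)\in X$ for each vertex $v$. All graphs are
thus undirected. The set of neighbours of $v$ is $\nbr_G(v)$. A \emph{vertex
classifier} $F$ assigns a value $F(G)(v)\in\Bool$ to every vertex $v$ of every
$X$-labelled graph $G$.

\paragraph{GNN Layers.}
An \emph{aggregate-combine layer} (AC-layer) $L$ of dimension $d$ is given by
a function $\AGG$ from finite multisets over $\Real^d$ to $\Real^d$ and a
function $\CMB:\Real^d\times\Real^d\to\Real^d$. It relabels an
$\Real^d$-labelled graph $H$ by
\begin{multline*}
  L(H)(v)=\CMB\bigl(H(v),\\
  \AGG\mset{H(u)\mid u\in\nbr_H(v)}\bigr).
\end{multline*}

A function is \emph{simple} if it is computed by a feedforward network of
affine maps and componentwise $\ReLU(z)=\max(0,z)$. Simple functions are
closed under composition. They are also closed under forming tuples, since
$z=\ReLU(z)-\ReLU(-z)$ lets us equalise depths. They include
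$\max(z,z')=z+\ReLU(z'-z)$, and hence $\min$ and the absolute value. An
AC-layer is \emph{simple} if $\AGG$ is the sum and $\CMB$ is simple. A map
$c:\Real^d\to\Bool$ is a \emph{simple classifier}, \emph{defined by} the
simple function $f$, if $c(y)=1$ exactly when $f(y)\ge0$.

\section{Recurrent Graph Neural Networks}\label{sec:rgnn}

\begin{definition}[Recurrent GNN]
An \emph{RGNN} of dimension $d$ is a triple $(\In,L,\Out)$ of a map
$\In:X\to\Real^d$, an AC-layer $L$ of dimension $d$, and a map
$\Out:\Real^d\to\Bool$. Its \emph{run} on $G$ is the sequence
$H_0,H_1,\dots$ of relabellings of $G$ with $H_0(v)=\In(G(v))$ and
$H_{i+1}=L(H_i)$.
\end{definition}

\begin{definition}[Converging RGNN]
An RGNN $\cC$ is \emph{converging} if its run on each graph $G$ has an index
$k$ with $H_{k+1}=H_k$. It expresses the classifier
$\cC(G)(v):=\Out(H_k(v))$.
\end{definition}

\begin{definition}[Halting RGNN]
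A \emph{halting RGNN} $\cH$ is an RGNN together with a map
$\Hlt:\Real^d\to\Bool$, such that its run on each graph $G$ has an index $k$
with $\Hlt(H_k(v))=1$ for all $v$. The least such $k$ is the \emph{halting
time} on $G$. With this $k$, $\cH$ expresses the classifier
$\cH(G)(v):=\Out(H_k(v))$.
\end{definition}

Either kind of network is \emph{simple} if $L$, $\Out$ and, where present,
$\Hlt$ are simple.

\begin{definition}[Graded bisimulation]
A \emph{graded bisimulation} between $G$ and $G'$ is a relation $Z$ between
their vertices such that, whenever $(v,v')\in Z$, we have $G(v)=G'(v')$ and
$Z$ contains a bijection from $\nbr_G(v)$ to $\nbr_{G'}(v')$. A classifier $F$
is \emph{graded-bisimulation-invariant}, or just \emph{invariant}, if
$F(G)(v)=F(G')(v')$ for all such $Z$ and all $(v,v')\in Z$. A network is
invariant if its classifier is.
\end{definition}

We need one standard fact.

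\begin{proposition}\label{prop:inv}
Converging RGNNs are invariant.
\end{proposition}
\begin{proof}
Vertices related by a graded bisimulation have equal feature vectors at every
iteration. Indeed, they start equal, and by induction the bijections make
their multisets of neighbouring vectors equal. Now take an iteration by which
both runs have converged.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[\citealp{BV26}]\label{thm:main}
A vertex classifier on undirected graphs is expressed by a converging RGNN if
and only if it is expressed by a graded-bisimulation-invariant halting RGNN.
\end{theorem}

The theorem is immediate from Proposition~\ref{prop:inv} and the next two
propositions, which also cover simple networks.

\begin{proposition}\label{prop:c2h}
The classifier of a converging RGNN $\cC$ of dimension $d$ is expressed by a
halting RGNN of dimension $d+1$, which is simple if $\cC$ is.
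\end{proposition}

\begin{proposition}\label{prop:h2c}
The classifier of an invariant halting RGNN $\cH$ of dimension $d$ is
expressed by a converging RGNN of dimension $2d+2$. The latter can be taken
simple if $\cH$ is simple, with $\Hlt$ defined by $f$, and there is a constant
$B\ge0$ such that the following hold for the run on every graph, with halting
time $k$, and for every vertex $v$:
\begin{enumerate}
\item \emph{(range)} $f(H_i(v))\ge0$ or $f(H_i(v))\le-1$, for each $i\le k$;
\item \emph{(bounded change)} $\|H_{i+1}(v)-H_i(v)\|_\infty\le B$, for each
  $i<k$.
\end{enumerate}
\end{proposition}

\citet{BV26} obtain dimensions $2d$ and $2d+6$, respectively. For the simple
case they assume $f(H_i(v))\in\{-1,1\}$ and bounded change for all $i$, which
implies the two conditions above. Their application to the graded modal
$\mu$-calculus therefore carries over unchanged. It combines
Proposition~\ref{prop:h2c} with the simple halting RGNNs that
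\citet[Theorem~5.1]{Bollen25} construct for the sentences of that logic.

\section{From Converging to Halting}\label{sec:c2h}

As in the original proof, a vertex signals halting when its feature vector has
not changed. One extra coordinate is enough to record this.

\begin{proof}[Proof of Proposition~\ref{prop:c2h}]
Use feature vectors $(y,c)\in\Real^d\times\Real$, initialised to
$(\In(x),1)$. Aggregate the first block by $\AGG$ and the second by summation,
obtaining $(\hat y,\hat c)$, and update $(y,c)$ to
\[
  \bigl(\CMB(y,\hat y),\ \|\CMB(y,\hat y)-y\|_1\bigr).
\]
The readout is $\Out(y)$ and the halting test is $-c\ge0$. If $H_0,H_1,\dots$
is the run of $\cC$, then at iteration $i\ge1$ vertex $v$ holds $y=H_i(v)$ and
$c=\|H_i(v)-H_{i-1}(v)\|_1$. On a nonempty graph the new network thus halts at
the first $i\ge1$ with $H_i=H_{i-1}$, and returns the output of $\cC$. All its
parts are simple if $\cC$ is simple.
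\end{proof}

\section{From Halting to Converging}\label{sec:h2c}

Fix an invariant halting RGNN $\cH$ of dimension $d$, with components $\In$,
$\AGG$, $\CMB$, $\Out$ and $\Hlt$. We build a converging RGNN $\cC$ with the
same classifier. Following \citet{BV26}, we call feature vectors of $\cH$
\emph{snapshots} and feature vectors of $\cC$ \emph{configurations}. We refer
to the iterations of $\cC$ as \emph{times}.

\subsection{The Synchronisation Problem}

Each vertex will move through its snapshots in order, and we say that it
\emph{fires} when it moves to the next one. A vertex whose snapshot fails
$\Hlt$ knows that another step is needed, so it fires. Its neighbours follow,
then theirs, and a wave crosses the connected component. Two things must be
ensured. The wave must not bounce back, and a firing vertex must compute from
snapshots that all belong to the same step of $\cH$.

Resting for two iterations after each firing achieves both. Suppose that $v$
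fires at time $t$ and a neighbour follows at time $t+1$. Since $v$ is resting,
it ignores this echo. We let every vertex show its snapshot with a delay of one
iteration, so the neighbour still used the old snapshot of $v$. The
neighbour's new snapshot is shown from time $t+2$, just in time for $v$ to
fire again at time $t+3$.

\subsection{Construction}

A configuration is a tuple $(y,b,y^-,b^-)\in\Real^{2d+2}$. Here $y$ is a
snapshot, the bit $b$ says whether the vertex has just fired, and $y^-,b^-$
are the values that $y,b$ had one iteration earlier. A vertex labelled $x$
starts in $(\In(x),0,\In(x),0)$, and the readout is $\Out(y)$.

The aggregation function applies $\AGG$ to each of the two snapshot blocks and
sums each of the two bits. Call the result
$(\hat y,\hat b,\hat y^-,\hat b^-)$. The combination function returns
$(y',b',y,b)$, where
\begin{align}
  b'&:=\begin{cases}
    1&\text{if } b=b^-=0\text{ and}\\
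     &\quad(\hat b>0\text{ or }\Hlt(y)=0),\\
    0&\text{otherwise,}
  \end{cases}\label{eq:b}\\
  y'&:=\begin{cases}
    \CMB(y,\hat y^-)&\text{if } b'=1,\\
    y&\text{otherwise.}
  \end{cases}\label{eq:y}
\end{align}
This completes the definition of $\cC$.

\subsection{Correctness}

Fix a nonempty graph $G$. Let $H_0,H_1,\dots$ be the run of $\cH$ on $G$, with
halting time $k$, and let $C_0,C_1,\dots$ be the run of $\cC$. We can write
\[
  C_j(v)=\bigl(y_j(v),\,b_j(v),\,y_{j-1}(v),\,b_{j-1}(v)\bigr),
\]
where $y_j(v)=H_0(v)$ and $b_j(v)=0$ for all integers $j\le0$. Vertex $v$
\emph{fires at time $j$} if $b_j(v)=1$, and is \emph{rested at time $j$} if it
fires at neither $j-1$ nor $j$. For $j\ge0$, rule~\eqref{eq:b} reads:
\begin{quote}
$v$ fires at $j+1$ if and only if it is rested at $j$ and, in addition, a
neighbour fires at $j$ or $\Hlt(y_j(v))=0$.
\end{quote}
Let $n_j(v):=\sum_{i\le j}b_i(v)$ count the firings of $v$ up to time $j$. The
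network does not store this number. We first state three lemmas about the run
and then prove them in order.

\begin{lemma}[Propagation]\label{lem:prop}
For all adjacent $u,v$ and all integers $j$, we have $n_j(u)\le n_{j+1}(v)$.
\end{lemma}

\begin{lemma}[Simulation]\label{lem:sim}
For all $v$ and all integers $j$, we have $y_j(v)=H_{n_j(v)}(v)$ and
$n_j(v)\le k$.
\end{lemma}

\begin{lemma}[Convergence]\label{lem:conv}
If $G$ is connected, then $C_j(v)=(H_k(v),0,H_k(v),0)$ for all $v$ and all
sufficiently large $j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
We use strong induction on $j$; for $j\le0$ the left side is zero. If $u$ does
not fire at $j$, then $n_j(u)=n_{j-1}(u)\le n_j(v)\le n_{j+1}(v)$.

If $u$ fires at $j$, then it was rested at $j-1$. Moreover, $v$ fires at $j-1$
or $j$, or else is rested at $j$ and fires at $j+1$. Hence
\[
  n_j(u)=n_{j-3}(u)+1\le n_{j-2}(v)+1\le n_{j+1}(v),
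\]
where the middle step is the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Both claims hold for $j\le0$. Assume them up to time $j\ge0$. Only a vertex
$v$ that fires at $j+1$ changes its snapshot or its count. Such a $v$ is
rested at $j$. Putting $m:=n_j(v)$ and applying Lemma~\ref{lem:prop} twice, we
get for every neighbour $u$
\begin{equation}\label{eq:squeeze}
  m=n_{j-2}(v)\le n_{j-1}(u)\le n_j(v)=m.
\end{equation}
By induction, $y_{j-1}(u)=H_m(u)$ for every neighbour $u$, and
$y_j(v)=H_m(v)$. These are the snapshots used in~\eqref{eq:y}, so
$y_{j+1}(v)=H_{m+1}(v)$.

For the bound $m+1\le k$, consider why $v$ fires. If a neighbour $u$ fires at
$j$, then~\eqref{eq:squeeze} gives $m+1=n_j(u)\le k$. Otherwise
$\Hlt(H_m(v))=0$, so $m\ne k$, while $m\le k$ by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
By Lemma~\ref{lem:sim}, each vertex fires at most $k$ times, so all firing
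eventually ceases. By Lemma~\ref{lem:prop}, adjacent vertices have the same
final count. As $G$ is connected, all vertices have the same final count
$m\le k$, and $C_j(v)=(H_m(v),0,H_m(v),0)$ for all large $j$. Every vertex is
then rested and yet does not fire, so $\Hlt(H_m(v))=1$ for all $v$. The
minimality of $k$ gives $m=k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h2c}]
On each connected component $\Gamma$ of a graph $G$, the run of $\cC$ on $G$
coincides with its run on $\Gamma$. By Lemma~\ref{lem:conv}, applied to each
of the finitely many components, $\cC$ converges on $G$ and
$\cC(G)(v)=\cH(\Gamma)(v)$ for $v$ in $\Gamma$. The identity on the vertices
of $\Gamma$ is a graded bisimulation between $\Gamma$ and $G$, so
$\cH(\Gamma)(v)=\cH(G)(v)$. This proves the first claim, and with it
Theorem~\ref{thm:main}.

Now let $\cH$ be simple and satisfy the two conditions. The aggregation of
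$\cC$ is then the sum, and its readout is simple. Replace~\eqref{eq:b}
and~\eqref{eq:y} by the simple functions
\begin{align*}
  b'&=\min\bigl(1-b-b^-,\ \hat b+\ReLU(-f(y))\bigr),\\
  y'&=\max\bigl(y-Bb',\,\min(y+Bb',\CMB(y,\hat y^-))\bigr),
\end{align*}
where the second line is read coordinate by coordinate. It suffices to check
that these agree with~\eqref{eq:b} and~\eqref{eq:y} on the arguments that
occur in runs of $\cC$, since the runs are then unchanged.

A vertex never fires twice in a row, so $1-b-b^-$ is $1$ if it is rested and
$0$ otherwise. By Lemma~\ref{lem:sim} and the range condition,
$\hat b+\ReLU(-f(y))$ is at least $1$ if $\hat b>0$ or $\Hlt(y)=0$, and is $0$
otherwise. So $b'$ is correct. If $b'=0$, the second line returns $y$. If
$b'=1$, then Lemma~\ref{lem:sim} gives $y=H_m(v)$ and
$\CMB(y,\hat y^-)=H_{m+1}(v)$ for some $m<k$. These differ by at most $B$ in
each coordinate, so the second line returns $\CMB(y,\hat y^-)$.
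\end{proof}

\section{Related Work}\label{sec:related}

Theorem~\ref{thm:main} and its refinements for simple networks are due to
\citet{BV26}; \citet{KL26} survey the surrounding results. We keep four ideas
from the original proof: pausing when the halting test holds locally, showing
neighbours the snapshot of the previous iteration, treating connected
components separately, and using the range and bounded-change conditions to
implement a conditional update with ReLUs. The rule that decides when a vertex
advances is different, and so is its analysis.

Simulating a synchronous computation by storing two consecutive states and a
counter modulo three is a classical technique
\citep{Nakamura74,Nehaniv04}, related to the $\alpha$-synchroniser of
\citet{Awerbuch85}. \citet{DIJM23} give a synchroniser with a lazy mode, which
falls silent when the simulated algorithm does. These methods are designed for
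asynchronous schedules, where a vertex has to check that its neighbours have
caught up. In an RGNN all vertices are updated together, which is why a fixed
rest can take the place of that check.

Rule~\eqref{eq:b} is the three-state excitable medium of \citet{GH78}, with a
spontaneous excitation whenever a rested vertex fails $\Hlt$. \citet{GLS18}
analyse that medium on arbitrary graphs by counting excitations. The closest
dynamics we know are those of \citet{VZ25}, who use the same three states,
with random spontaneous beeps, to elect a leader. Lemma~\ref{lem:prop} can
also be deduced from their flow identity (their Corollary~8), so we do not
claim it as a new fact about these dynamics. The proof above uses none of
these results.

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:prop} does three jobs. Through~\eqref{eq:squeeze}, it supplies
the right snapshots to a firing vertex and keeps every vertex from passing the
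halting time. At the end of the run, it makes all counts in a component equal.
Deadlock needs no separate treatment, because only a vertex's own rest can
hold it back.

The price is that a vertex advances at most once in three iterations, where
the traffic-light protocol lets adjacent vertices advance every second
iteration. The rest cannot be shortened in our construction. With a rest of
one iteration, a single firing at one end of an edge would be passed back and
forth forever.

The proof does not settle the questions that \citet{BV26} raise about directed
graphs and mean aggregation. Equation~\eqref{eq:squeeze} uses each edge in
both directions, and the ReLU formula for $b'$ relies on $\hat b$ being either
$0$ or at least $1$.

\end{document}
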